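# A Short Proof of Global Convergence for an Extended Spectral Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Wan proved that $\liminf\|g_k\|=0$ for spectral conjugate gradient methods in which $g_k^Td_k=-\|g_k\|^2$ and $|\beta_k|$ is at most the Fletcher–Reeves parameter. The initial level set is assumed bounded, with a Lipschitz gradient near it. The steps are Armijo backtracking steps, possibly multiplied by factors bounded away from zero, provided that the Armijo inequality still holds. We give a shorter, self-contained proof of this theorem. The Zoutendijk condition, the induction on the search directions and the harmonic series are replaced by a single one-step inequality. Under the same assumptions, this inequality shows that, infinitely often, $\|g_k\|^2$ is at most an explicit constant times the remaining decrease of the objective.

**Keywords:** *Unconstrained optimization; spectral conjugate gradient method; Armijo line search; global convergence; potential function.*

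**AMS Subject Classification (2010):** 90C30, 65K05.

## 1 Introduction

We are concerned with the problem

$$\min f(x),\quad x\in R^n, \tag{1}$$

in which $f$ is continuously differentiable, with gradient $g$, and need not be convex. Many conjugate gradient methods for (1) descend from that of Fletcher and Reeves [5], whose convergence theory was developed in [1,6,13]. Zhang, Zhou and Li [12] modified it so that $g_k^Td_k=-\|g_k\|^2$ holds for every line search. Hu and Wan [7, Theorem 1] then proved global convergence for all spectral methods that satisfy this identity and the Fletcher–Reeves bound on $|\beta_k|$, with suitably rescaled Armijo steps.

The proofs that we know for results of this kind share one plan. The decreases of $f$ are summed to obtain the Zoutendijk condition $\sum\|g_k\|^4/\|d_k\|^2<\infty$. The gradients are then supposed to stay away from zero, a recurrence for $\|d_k\|^2/\|g_k\|^4$ is unrolled to give linear growth, and the harmonic series supplies a contradiction. See, for example, [3,7,12], and [8, Theorem 4.3] for a recent version in vector optimization.

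In this paper, we prove the theorem of Hu and Wan without these three stages. We follow the nonnegative quantity

$$\Big(f(x_k)-\lim_{j\to\infty}f(x_j)\Big)\frac{\|d_k\|^2}{\|g_k\|^4}.$$

If the gradients stayed away from zero, it would eventually fall by a fixed amount at every iteration, which is impossible.

Section 2 describes the method, and Section 3 contains the assumptions and the whole proof. Section 4 relates the proof to earlier arguments and methods, and Section 5 concludes.

## 2 Framework of the Method

Write $g_k=g(x_k)$. The search directions are

$$d_0=-g_0,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1}\quad(k\ge1), \tag{2}$$

where $\theta_k$ and $\beta_k$ are real numbers of any sign.

**Algorithm 1:**

**Step 0.** Take $x_0\in R^n$ and put $k:=0$.

**Step 1.** Stop if $g_k=0$. Otherwise form $d_k$ from (2).

**Step 2.** Select a step length $\alpha_k>0$.

**Step 3.** Put $x_{k+1}:=x_k+\alpha_kd_k$, increase $k$ by one, and repeat from Step 1.

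We consider only infinite runs, so $g_k\ne0$ for all $k$. If the stopping test is $\|g_k\|\le\varepsilon$ with $\varepsilon>0$, Theorem 1 below shows that the algorithm terminates.

## 3 Global Convergence

**Assumption 1:** The set $\Omega=\{x\mid f(x)\le f(x_0)\}$ is bounded, and $g$ is Lipschitz continuous, with constant $L>0$, on a neighborhood of $\Omega$.

**Assumption 2:**

(1) The directions satisfy

$$g_k^Td_k=-\|g_k\|^2\quad(k\ge0), \tag{3}$$

$$|\beta_k|\le\frac{\|g_k\|^2}{\|g_{k-1}\|^2}\quad(k\ge1). \tag{4}$$

(2) There are constants $\delta,\rho\in(0,1)$ and $a,c>0$ with the following properties. The step $t=\alpha_k$ satisfies the Armijo inequality

$$f(x_k+td_k)\le f(x_k)+\delta t\,g_k^Td_k. \tag{5}$$

Moreover, $\alpha_k=c_k\tilde\alpha_k$, where $c_k\ge c$ and $\tilde\alpha_k$ is a backtracking step: either $\tilde\alpha_k\ge a$, or $t=\tilde\alpha_k/\rho$ violates (5).

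**Remark 1:** The usual Armijo rule, which takes the largest of $1,\rho,\rho^2,\dots$ satisfying (5), has $a=1$. The printed Assumption 2(2) of [7] only calls $\{c_k\}$ bounded and does not mention backtracking. However, the proof of Lemma 1 there uses a rejected trial step, a positive lower bound for $c_k$, and sufficient decrease at the actual iterates. We have written these requirements out, and we do not need an upper bound for $c_k$.

None of the three can be omitted. Take $f(x)=x^2/2$, $x_0=1$, $d_k=-g_k$, $\delta=1/2$ and $a=1$, so that a positive step satisfies (5) exactly when $t\le1$. If one of $c_k,\tilde\alpha_k$ is $1$ and the other is $4^{-k-1}$, then $x_k\ge2/3$ for all $k$. If $\tilde\alpha_k=1$ and $c_k=2$, then $x_k=(-1)^k$.

By (3) and (5), the values $f(x_k)$ decrease, so the iterates stay in the compact set $\Omega$ and $f(x_k)$ has a finite limit $f_\infty$. Put

$$\Delta_k=f(x_k)-f_\infty,\qquad r_k=\frac{\|d_k\|^2}{\|g_k\|^4},\qquad m=\min\Big\{a,\frac{\rho(1-\delta)}{L}\Big\},\qquad\kappa=\delta cm.$$

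Then $\Delta_k\ge0$ and $\Delta_k\to0$. We need one estimate for the direction and one for the step.

**Lemma 1:** Under Assumptions 1 and 2,

$$r_k\le r_{k-1}+\frac1{\|g_k\|^2}\quad(k\ge1), \tag{6}$$

$$r_k(\Delta_k-\Delta_{k+1})\ge\kappa\quad(k\ge0). \tag{7}$$

**Proof:** By (3), the component of $d_k$ along $g_k$ is $-g_k$, so $\|d_k\|\ge\|g_k\|$. For $k\ge1$, by (2), the component of $d_k$ orthogonal to $g_k$ equals that of $\beta_kd_{k-1}$. Pythagoras' theorem gives

$$\|d_k\|^2\le\|g_k\|^2+\beta_k^2\|d_{k-1}\|^2.$$

Dividing by $\|g_k\|^4$ and using (4), we get (6).

Next, suppose that $t>0$ violates (5). The function $\varphi(s)=f(x_k+sd_k)+\delta s\|g_k\|^2$ has $\varphi'(0)=-(1-\delta)\|g_k\|^2<0$ and $\varphi(t)>\varphi(0)$. Its minimum on $[0,t]$ is therefore attained at an interior point $s$. There $\varphi'(s)=0$, and $x_k+sd_k\in\Omega$ because $\varphi(s)<\varphi(0)$. Hence

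$$(1-\delta)\|g_k\|^2=\varphi'(s)-\varphi'(0)=\big(g(x_k+sd_k)-g_k\big)^Td_k<Lt\|d_k\|^2. \tag{8}$$

It follows that $\tilde\alpha_k\ge m\|g_k\|^2/\|d_k\|^2$: use $\|d_k\|\ge\|g_k\|$ if $\tilde\alpha_k\ge a$, and (8) with $t=\tilde\alpha_k/\rho$ otherwise. Now (3) and (5) give $\Delta_k-\Delta_{k+1}\ge\delta c\,\tilde\alpha_k\|g_k\|^2\ge\kappa/r_k$, which is (7). ■

**Theorem 1:** Suppose that Algorithm 1 generates an infinite sequence and that Assumptions 1 and 2 hold. Then $\|g_k\|^2\le2\Delta_k/\kappa$ for infinitely many $k$. In particular,

$$\liminf_{k\to\infty}\|g_k\|=0.$$

**Proof:** Multiply (6) by $\Delta_k$ and apply (7) at index $k-1$:

$$r_k\Delta_k\le r_{k-1}\Delta_{k-1}-\kappa+\frac{\Delta_k}{\|g_k\|^2}. \tag{9}$$

The nonnegative sequence $r_k\Delta_k$ cannot fall by $\kappa/2$ at every large $k$. Thus $\Delta_k/\|g_k\|^2>\kappa/2$ for infinitely many $k$. Since $\Delta_k\to0$, the gradients tend to zero along these indices. ■

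## 4 Remarks on Existing Proofs and Methods

We first say what is borrowed. The estimates (6) and (7) are known in substance, and both occur in the proofs of [7,12].

- In [7], (6) is obtained by expanding $\|d_k\|^2$, substituting the recurrence into the cross term, and completing a square in $\theta_k$, in the manner of Dai and Yuan [3]. Our derivation involves no computation with $\theta_k$. The right triangle behind it appears in Powell's discussion of exact line searches [10]. Projecting the previous direction orthogonally to the gradient is the basis of Cheng's method [2].
- The argument for (8) adapts the usual proof that Wolfe steps exist; see [9, Lemma 3.1] and [8, Proposition 2.3]. Choosing a minimizer of $\varphi$ places the auxiliary point in $\Omega$. We therefore need neither a convex neighborhood nor a check that the rejected trial point lies in the region where $g$ is Lipschitz.
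- Potentials of the form "weight times objective gap" are familiar in convex optimization. Using a nonnegative sequence that drops at each step to settle a question about series is the idea of Kummer's test [11].

The new step is (9), which we have not seen in the conjugate gradient literature. The earlier proofs iterate (6) and sum (7) separately, and then compare the results by means of a divergent series. Inequality (9) combines the two estimates at a single iteration and does all of this work in one line. Since $\kappa/r_k$ is the guaranteed decrease at iteration $k$, the number $r_k\Delta_k/\kappa$ counts the iterations needed to reach $f_\infty$ at that rate. Each iteration lowers this count by at least one, up to the error $\Delta_k/(\kappa\|g_k\|^2)$.

The proof of Theorem 1 uses the line search only through (7). We can therefore treat directly two other step rules discussed in [7, Section 4], keeping Assumptions 1 and 2(1).

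**Remark 2:** The backtracking rule of [12] subtracts $\delta_2t^2\|d_k\|^2$, with $\delta_2>0$, from the right side of (5). Add $\delta_2s^2\|d_k\|^2$ to $\varphi(s)$. The proof of Lemma 1 then gives (7), with $L+2\delta_2$ in place of $L$.

**Remark 3:** The rule of Du and Chen [4] takes $\alpha_k=\eta\|g_k\|^2/(d_k^TQ_kd_k)$, where $Q_k$ is symmetric with eigenvalues in $[\nu_1,\nu_2]$ and $0<\eta L<\nu_1$. Put $\delta=1-\eta L/\nu_1$. Then $L\alpha_k\|d_k\|^2\le(1-\delta)\|g_k\|^2$. If $x_k\in\Omega$, the argument for (8) shows that $\alpha_k$ cannot violate (5), and so $x_{k+1}\in\Omega$. Since also $\alpha_k\ge\eta\|g_k\|^2/(\nu_2\|d_k\|^2)$, inequality (7) holds with $\kappa=\delta\eta/\nu_2$.

Remark 1 of [7] raises the question of suitable conditions on the coefficients when several earlier directions and gradients are used. Our proof gives one such condition.

**Remark 4:** Keep Assumptions 1 and 2(2) and the identity (3). For $k\ge1$, replace (2) and (4) by

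$$d_k=-\theta_kg_k+\sum_{j<k}(\beta_{kj}d_j+\gamma_{kj}g_j),\qquad\sum_{j<k}\big(|\beta_{kj}|+|\gamma_{kj}|\big)\|g_j\|^2\le\|g_k\|^2.$$

Let $R_k=\max_{j\le k}r_j$. For $j<k$ we have $\|g_j\|\le\|d_j\|\le R_{k-1}^{1/2}\|g_j\|^2$, so the vector sum has norm at most $R_{k-1}^{1/2}\|g_k\|^2$. Pythagoras' theorem gives $r_k\le R_{k-1}+\|g_k\|^{-2}$. Thus (6) and (7) hold with $R$ in place of $r$, and the conclusion of Theorem 1 follows in the same way.

## 5 Final Remarks

Under Assumptions 1 and 2, the convergence theorem of Hu and Wan follows from Pythagoras' theorem, the minimization of a function of one variable, and inequality (9). No outside convergence result is used. Boundedness of $\Omega$ serves only to make $f_\infty$ finite, and the Lipschitz condition is applied only to pairs of points in $\Omega$. It is therefore enough that $f$ be bounded below and that $g$ be Lipschitz continuous on $\Omega$.
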